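# SHARP THRESHOLDS FOR THE VACUITY OF STRONG CAUSAL ABSTRACTION IN SATURATING MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Strong τ-abstraction was designed to keep unrelated causal models from counting as descriptions of one system. Fan and Zhang showed that one edgeless model nevertheless abstracts to a specially built model on every DAG. We show that the phenomenon extends from graphs to mechanisms and has an exact threshold. We study *saturating models*: acyclic, real-valued, additive-noise models whose mechanisms are Lipschitz functions of the tanh of their parents. First, a generic $C^1$ saturating model on the complete DAG with $(3^m-1)/2$ variables has *every* saturating model on $m$ variables as a strong abstraction, through a continuous mapping. For almost every tanh network on the complete DAG, $2^m-1$ variables suffice. Both numbers are optimal, even among discontinuous mappings. Second, for continuous high-level models whose noise can override each mechanism, we remove genericity and give an exact criterion for every low-level DAG. Third, a generic $C^1$ model on the complete DAG, of any size, has no constructive abstraction onto two unrelated variables. Finally, we prove a version of the Beckers–Halpern conjecture. For an analytic additive-noise low-level model and an analytic mapping that reads no causally inert variable, a strong abstraction is constructive exactly when each high-level variable can be targeted by a non-null set of low-level interventions.

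## 1 INTRODUCTION

A theory of causal abstraction should say when one structural causal model (SCM) is a coarse description of another, and it should reject most candidates. Beckers & Halpern (2019) observed that the exact transformations of Rubenstein et al. (2017) can relate models that have nothing in common. Their response was strong τ-abstraction. It requires agreement in every context, under every low-level intervention to which the state mapping τ gives a meaning, and it requires all high-level interventions to arise in this way. They conjectured that, under minor conditions, such a mapping must be *constructive*, so that different high-level variables read disjoint sets of low-level variables. Constructive mappings are now central to applications (Geiger et al., 2025a).

Fan & Zhang (2026) showed that regularity does not suffice for the conjecture. A single edgeless model strongly abstracts to some model on each DAG. They also proved that, on suitable intervention domains, constructivity is equivalent to preservation of intervention composition. Their counterexample chooses both models: the low-level variables do not interact, and the high-level mechanisms are built for the purpose. It therefore leaves open how much strong abstraction says about two *given* models. We ask three questions. *(i) Which models are strong abstractions of a typical low-level model? (ii) How does the answer depend on the low-level graph? (iii) Which additional requirement recovers constructivity?*

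We answer the first two questions for saturating models, which have additive noise and bounded causal effects (Definition 2.3). On the complete DAG, a generic $C^1$ model with $(3^m-1)/2$ variables strongly abstracts to every saturating model with $m$ variables (Theorem 1). For tanh networks the number is $2^m-1$, and neither number can be lowered. For example, almost every fully connected noisy tanh network with seven units abstracts to every saturating model on three variables, whatever its graph and mechanisms. The mapping is continuous, and consistency is exact in every context on the full canonical domain.

For an arbitrary low-level DAG, we consider high-level models in which some noise values override each mechanism. A packing number of the DAG determines exactly when all saturating models on it abstract to all such high-level models (Theorem 2). If τ must be smooth, the independence number takes its place.

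Constructive abstraction behaves differently. A generic $C^1$ saturating model on the complete DAG has no constructive abstraction onto two unrelated variables (Theorem 3). So the conjecture fails generically in this class, even if one may replace τ by another mapping.

We then identify what is missing in the analytic additive-noise case. An analytic mapping can fail to be constructive for only two reasons: some high-level variable can be targeted only by a null set of interventions, or the shared low-level variables are causally inert (Theorem 4). Excluding both proves the conjecture for these models (Corollary 5). This result does not need bounded effects.

## 2 PRELIMINARIES

All SCMs are acyclic, and their variables are numbered in a causal order. The low-level model $M_L$ has variables $X_1,\dots,X_n$, and the high-level model $M_H$ has variables $Y_1,\dots,Y_m$. State spaces are Cartesian products, and each $Y_j$ has at least two values. For a hard intervention $i=(S\leftarrow t)$, we write $\operatorname{supp}(i)=S$, write $\operatorname{Rst}(i)$ for the set of states with $x_S=t$, and write $M_L^i(e)$ for the solution in context $e$. The set of all high-level hard interventions is $\mathcal I_H^*$. Norms are maximum norms, and smooth means $C^\infty$.

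**Definition 2.1** (Abstraction; Beckers & Halpern, 2019). Let τ be a surjection from low-level to high-level states. An intervention $i$ is *canonical*, with image $\omega_\tau(i)=k$, if $\tau(\operatorname{Rst}(i))=\operatorname{Rst}(k)$. Given a set $D$ of canonical interventions, we say that $M_H$ is a *τ-abstraction of $M_L$ on $D$* if $\omega_\tau(D)=\mathcal I_H^*$ and some surjective context map $\tau_{\mathcal U}$ satisfies

$$\tau(M_L^i(e))=M_H^{\omega_\tau(i)}(\tau_{\mathcal U}(e))\qquad\text{for all } i\in D\text{ and all } e. \tag{1}$$

The abstraction is *strong* if $D$ contains every canonical intervention. We say that $M_L$ *covers* $M_H$ through τ if this holds for some $D$ containing the empty intervention.

Our existence theorems produce strong abstractions. Our lower bounds rule out even covering.

**Definition 2.2** (Constructivity). Let $R_j$ be the set of coordinates on which $\tau_j$ depends, and put $R_K=\bigcup_{j\in K}R_j$. Variables in $R_{[m]}$ are *relevant*. The mapping τ is *constructive* if the $R_j$ are pairwise disjoint. Following Fan & Zhang (2026), $\mathcal J_\tau^{\rm rel}$ consists of the canonical interventions $i$ with $\operatorname{supp}(i)\subseteq R_{\operatorname{supp}\omega_\tau(i)}$.

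We use their *deletion rule* (the proof of their Lemma C.1): if $\omega_\tau(i)=(K\leftarrow a)$, then deleting the assignments of $i$ outside $R_K$ gives an intervention in $\mathcal J_\tau^{\rm rel}$ with the same image. In particular, every strong abstraction is an abstraction on $\mathcal J_\tau^{\rm rel}$.

**Definition 2.3** (Saturating models). Let $\sigma=\tanh$, applied coordinatewise. A *saturating model* on a DAG $\Gamma$ with vertex set $[n]$ has state and context space $\mathbb R^n$ and equations

$$X_r=F_r\big(\sigma(X_{\operatorname{pa}(r)})\big)+E_r,\qquad F_r:[-1,1]^{\operatorname{pa}(r)}\to\mathbb R\ \text{ Lipschitz}. \tag{2}$$

It is a *network* if every $F_r$ is affine. For networks, "almost every" refers to Lebesgue measure on the coefficients. The $C^1$ models on $\Gamma$ form the Banach space $\prod_r C^1([-1,1]^{\operatorname{pa}(r)})$. A property is *generic* if it holds on a countable intersection of open dense subsets of this space.

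We write $M_m^0$ for the model $Y_j=U_j$ of $m$ unrelated real variables.

## 3 WHEN STRONG ABSTRACTION IS VACUOUS

### 3.1 Generic models

Call $M_L$ *$m$-universal* if every saturating model on $m$ variables is a strong τ-abstraction of $M_L$ for some continuous τ.

**Theorem 1** (One generic model, every smaller model). *Consider saturating models on the complete DAG with $n$ vertices.*

1. *A generic $C^1$ model is $m$-universal if and only if $n\ge(3^m-1)/2$.*
2. *Almost every network is $m$-universal if and only if $n\ge 2^m-1$.*

*Below the first threshold, a nonempty open set of $C^1$ models fails to cover $M_m^0$ through any mapping. Below the second, almost every network fails to do so.*

*At or above either threshold, the components of $\tau_{\mathcal U}$ can be taken to be continuous functions of disjoint sets of noises. Given $\varepsilon>0$ and independent noises with positive densities at both levels, the law of $\tau_{\mathcal U}(E)$ can also be made $\varepsilon$-close in total variation to the high-level noise law.*

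The last assertion means that all observational, interventional and counterfactual distributions of the high-level model are reproduced to within $\varepsilon$.

**Construction.** Divide the low-level variables into consecutive blocks, one for each $Y_j$. From a low-level state, recover the noise of block $j$, convert it to a value of $U_j$, and apply the high-level mechanism. This reproduces any high-level equation as long as the block is not intervened on.

The difficulty is to make an assignment to the block fix $Y_j$. Suppose the block has $k$ variables and is preceded by $\nu$ others. When the block is held at $t$, the recovered noise still moves with the earlier variables and traces a $\nu$-parameter set $D_t\subset\mathbb R^k$. Distinct values of $Y_j$ should receive disjoint sets $D_t$. If $k>2\nu$, there is a Cantor set of assignments for which they are disjoint. For networks the sets are flat and parallel, and $k>\nu$ is enough. These inequalities give block sizes $3^{j-1}$ and $2^{j-1}$.

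Generically, the position within $D_t$ also determines the earlier variables. We can therefore choose $U_j$ on $D_t$ to cancel the high-level parents' contribution. Appendix A carries this out and checks all canonical interventions. Optimality follows from Theorem 2 and Proposition 3.3 below.

### 3.2 An exact graphical criterion

Theorem 1 cannot hold on every DAG. For example, an edgeless saturating model has no strong abstraction with $Y_2=\sigma(Y_1)+U_2$. If $S\leftarrow t$ implements $Y_2\leftarrow0$, then $S\cap R_1=\varnothing$. In a context with $e_S=t$, the variable $Y_2$ therefore stays zero under every intervention on $R_1$. The high-level model must have a context in which its mechanism is constant.

**Definition 3.1** (Overridable models). A model $Y_j=h_j(Y_{<j},U_j)$, with real variables, context space $\mathbb R^m$ and continuous $h_j$, is *overridable* if for every $j$ and $a\in\mathbb R$ some $u$ satisfies $h_j(\cdot,u)\equiv a$.

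These noise values act like the intervention variables of Pearl (1993). The model $M_m^0$ is overridable. Any model of the displayed form whose noises have densities can be made overridable by changing it on contexts of arbitrarily small probability, without changing its graph or losing smoothness (Appendix A.5). The mechanisms $h_j$ need not be bounded or additive.

**Definition 3.2** (Packing numbers). For disjoint nonempty vertex sets $P_1,\dots,P_m$ of $\Gamma$, let $\partial_j$ be the set of vertices in $\bigcup_{l\ne j}P_l$ with a child in $P_j$. For $c\in\{1,2\}$, the sets form a *$c$-packing* if

$$|P_j|>c\,|\partial_j|\qquad\text{for every } j.$$

Let $\kappa_c(\Gamma)$ be the largest number of sets in a $c$-packing. Let $\alpha(\Gamma)$ be the largest number of pairwise nonadjacent vertices.

A subfamily of a packing is a packing, and $\alpha\le\kappa_2\le\kappa_1$.

**Theorem 2** (Exact thresholds on every DAG). *Fix a DAG $\Gamma$. Let $M_L$ be any saturating model on $\Gamma$ and $M_H$ any overridable model on $m$ variables. Then $M_H$ is a strong τ-abstraction of $M_L$, with τ continuous, in each of the following cases.*

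1. *$m\le\kappa_2(\Gamma)$.*
2. *$m\le\kappa_1(\Gamma)$ and $M_L$ is a network. Here τ can be taken smooth if $M_H$ is smooth.*
3. *$m\le\alpha(\Gamma)$. Here τ can be taken smooth if both models are smooth.*

*Each bound is exact for every $\Gamma$. There is an analytic saturating model $M_\Gamma^*$ on $\Gamma$ such that the following hold.*

4. *If $m>\kappa_2(\Gamma)$, no model in some $C^1$ neighborhood of $M_\Gamma^*$ covers $M_m^0$ through any mapping.*
5. *If $m>\kappa_1(\Gamma)$, almost every network on $\Gamma$ fails to cover $M_m^0$ through any mapping.*
6. *If $m>\alpha(\Gamma)$, then $M_\Gamma^*$ does not cover $M_m^0$ through any smooth mapping.*

*Proof sketch.* The construction above applies to any packing. Variables outside the packing are held at zero when a high-level intervention is implemented.

For the converse, no blocks are given. We extract disjoint sets $Q_j$ from the supports of the interventions and from the noises that affect each $Y_j$. If these sets contain no packing, Hall's theorem assigns to every vertex of some $Q_j$ a parent that can vary freely, with each parent used at most $c$ times. Varying those parents makes the noise sets of any two nearby assignments intersect. Such assignments must give $Y_j$ the same value, so only countably many values can be implemented. For smooth τ, Sard's theorem gives the stronger bound. Appendices A and B contain the proofs.

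**Proposition 3.3** (Size bounds). *If $\Gamma$ has $n\ge((c+1)^m-1)/c$ vertices, then $\kappa_c(\Gamma)\ge m$. For the complete DAG the converse holds. If all in-degrees are at most $d$, then $\alpha(\Gamma)\ge n/(d+1)$.*

*Proof.* Consecutive blocks of sizes $(c+1)^{j-1}$ form a $c$-packing. In the complete DAG, order the sets of a packing by their last vertices. Then $\partial_j\supseteq P_1\cup\dots\cup P_{j-1}$. The cumulative sizes thus satisfy $n_j\ge(c+1)n_{j-1}+1$, which gives the converse. Finally, greedy coloring in causal order uses at most $d+1$ colors. □

Thus every saturating model with $(3^m-1)/2$ variables, generic or not, abstracts to every overridable model on $m$ variables. With in-degree at most $d$, only $(d+1)m$ variables are needed.

## 4 RECOVERING CONSTRUCTIVITY

### 4.1 Changing the mapping does not help

One could read the conjecture as saying that two models related by a strong abstraction are also related by *some* constructive abstraction. This reading fails generically.

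**Theorem 3** (Constructive abstraction is not vacuous). *For every $n$, an open dense set of $C^1$ saturating models on the complete DAG has the following property. For no $m\ge2$ and no constructive τ is $M_m^0$ a τ-abstraction of the model on $\mathcal J_\tau^{\rm rel}$. No regularity of τ is assumed.*

The proof is in Appendix C. Together with Theorem 1, it shows that for $n\ge4$ a generic model in this space has $M_2^0$ as a strong abstraction but not as a constructive one.

For abstractions on $\mathcal J_\tau^{\rm rel}$, constructivity is equivalent to preservation of composition on that domain (Fan & Zhang, 2026, Corollary 4). Theorem 3 therefore shows that their condition removes the vacuity of Theorem 1(1) at every size. The choice of domain matters. In our construction, composition *is* preserved on a subdomain that realizes all high-level interventions (Equation 5).

### 4.2 A necessary and sufficient condition for analytic mappings

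We now drop saturation. Say that $M_L$ has *full noise* if its equations are $X_r=f_r(X_{<r},E_r)$, its context space is the product of the ranges of the $E_r$, and every $f_r(x_{<r},\cdot)$ is onto the range of $X_r$. Additive real noise is an example.

**Definition 4.1** (Tolerance and inertness). A mapping $\tau:\mathbb R^n\to\mathbb R^m$ is *tolerant* if for each $j$ there is a support $S$ such that

$$\{t\in\mathbb R^S:\ \omega_\tau(S\leftarrow t)\text{ is defined and has support }\{j\}\}$$

is not Lebesgue null. In an abstraction, $X_r$ is *inert* if $M_H^k(\tau_{\mathcal U}(e))$ does not depend on $e_r$ for any $k\in\mathcal I_H^*$.

Tolerance says that an experimenter with finite precision has some chance of intervening on $Y_j$ alone. It does not require hitting a prescribed value. Let $O=\bigcup_{j\ne l}(R_j\cap R_l)$ be the set of shared variables.

**Theorem 4** (Shared variables are inert). *Let $M_L$ have full noise, and let $M_H$ be a τ-abstraction of $M_L$ on $\mathcal J_\tau^{\rm rel}$. Assume one of the following.*

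*(a) The state spaces are $\mathbb R^n$ and $\mathbb R^m$, the model $M_L$ has analytic mechanisms and additive noise, and τ is analytic and tolerant.*

*(b) The ranges are arbitrary, and every $Y_j\leftarrow a$ is the image of an intervention with support $R_j$.*

*Then every variable in $O$ is inert. For every assignment $o$ to $O$, we have $\omega_\tau(O\leftarrow o)=\varnothing$, and $\tau^o=\tau(o,\cdot)$ is constructive. Moreover, $M_H$ is a $\tau^o$-abstraction on $\mathcal J_{\tau^o}^{\rm rel}$ of the submodel obtained by fixing $O$ to $o$. This abstraction is strong if the original one is.*

*Proof sketch.* Let $X_r$ be shared by $Y_j$ and a later variable $Y_l$. Some intervention on $Y_l$ erases $E_r$ without changing $Y_j$, so $E_r$ does not affect $Y_j$. Setting $Y_j$ to its actual value also erases $E_r$, and changes nothing at the high level. Hence $E_r$ affects no high-level variable. In case (a) this argument applies on a non-null set of contexts, and analyticity extends it to all contexts. See Appendix D.

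**Corollary 5** (The conjecture for analytic models). *Let $M_L$ have analytic mechanisms and additive real noise. Let $M_H$ be a strong τ-abstraction of $M_L$, with $\tau:\mathbb R^n\to\mathbb R^m$ analytic and no relevant variable inert. Then*

$$\boxed{\tau\text{ is constructive}\iff\tau\text{ is tolerant}.}$$

*Proof.* If τ is tolerant, Theorem 4 gives $O=\varnothing$. If τ is constructive, every assignment to $R_j$ is canonical and targets exactly $Y_j$. □

**Example 4.2** (Each condition is needed). The counterexample of Fan & Zhang (2026) is analytic and has no inert variable, so tolerance cannot be dropped.

Next let $X_1=E_1$, $X_2=\sigma(X_1)+E_2$ and $X_3=\sigma(X_1)+E_3$. By Lemma A.1, the mapping $\tau(x)=(x_2-\sigma(x_1),\,x_3-\sigma(x_1))$ gives a strong abstraction onto $M_2^0$. It is analytic and tolerant, but its two components share the inert variable $X_1$.

Finally, take the edgeless model on two variables and $\tau(x)=(x_1,h(x_1,x_2))$, where $h$ is the overridable modification of $y+u$ in Appendix A.5. This gives a strong abstraction onto $Y_1=U_1$, $Y_2=h(Y_1,U_2)$. It is smooth and tolerant and has no inert variable, yet it is not constructive. So analyticity cannot be weakened to smoothness.

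## 5 RELATED WORK

**Strong and constructive abstraction.** The closest result is Theorem 1 of Fan & Zhang (2026). We borrow two ideas from its proof: defining τ by running the high-level equations, and excluding unwanted interventions by making their images miss part of the range. Our theorems allow both models to be prescribed within the stated classes, and they have matching lower bounds. Englberger & Dhami (2025) discuss non-constructive abstractions with non-aligned interventions. Massidda et al. (2024, Corollary 1) obtain constructivity for linear models and mappings under faithfulness and a no-cancellation assumption. Corollary 5 is a nonlinear counterpart. Tolerance is automatic for affine abstractions, because cylinders with the same support have parallel images.

**Triviality arguments.** Putnam (1988) argued that ordinary physical systems implement every finite automaton. Chalmers (1996) replied by requiring counterfactual support and componentwise structure, and Geiger et al. (2025b) connect this debate to causal abstraction. Sutter et al. (2025) prove a triviality theorem for neural networks, with input-restricted interventions applied after layerwise bijections. Sutter et al. (2026) obtain spurious features even with linear alignments. Our interventions assign the original variables, and consistency holds on the whole canonical domain. Unlike these two results, ours do not prescribe τ on designated inputs and outputs.

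**Mathematical tools.** The Cantor construction in Lemma A.2 follows Mycielski (1964). The lower bound uses the marriage theorem of Hall (1935). Its obstruction to uncountably many disjoint sets is analogous to the triod theorem of Moore (1928). For the theorems of Whitney and Sard, see Hirsch (1976).

**Limitations.** The mappings depend on both models and may be complicated. Theorem 1 concerns the complete DAG and gives continuous mappings only. Theorem 2 requires overridable high-level models. The thresholds concern real variables and consistency in every context. Bounded effects are used to control the full canonical domain; for linear low-level models we obtain only covering (Appendix A.5).

## 6 CONCLUSION

For generic saturating models on the complete DAG, strong abstraction excludes no saturating hypothesis of logarithmic size, and the size at which it begins to exclude some is known exactly. For overridable hypotheses, three graph parameters give the corresponding thresholds on every DAG. Constructivity restores content to the relation. For analytic additive-noise models and analytic mappings without inert relevant variables, it is equivalent to tolerance of imprecise interventions.

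## A CONSTRUCTION OF THE ABSTRACTIONS

Fix a saturating model $M_L$, and let $B$ bound all $|F_r|$. The residual map $\rho_r(x)=x_r-F_r(\sigma(x_{\operatorname{pa}(r)}))$ is the inverse of $e\mapsto M_L(e)$. It satisfies

$$\|\rho(x)-x\|\le B,\qquad \rho_r(M_L^i(e))=e_r\quad\text{for } r\notin\operatorname{supp}(i). \tag{3}$$

### A.1 Assembling the mapping

Call $g:\mathbb R^k\to\mathbb R$ *admissible* if it is continuous, surjective, and bounded on every slab $\{e:|e_r|\le C\}$. For $k=1$, the identity is admissible.

**Lemma A.1** (Assembly). *Let $M_H$ have continuous equations $Y_j=h_j(Y_{<j},U_j)$, with state and context space $\mathbb R^m$. Let $P_1,\dots,P_m$ be disjoint subsets of $[n]$, let $P_0$ be the complement of their union, and let $g_j:\mathbb R^{P_j}\to\mathbb R$ be admissible. Define*

$$\tau_j(x)=h_j\big(\tau_{<j}(x),\,g_j(\rho_{P_j}(x))\big),\qquad \tau_{\mathcal U}(e)=\big(g_j(e_{P_j})\big)_{j\le m}. \tag{4}$$

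*Suppose that for each $j$ and $a\in\mathbb R$ there is $t_j(a)$ such that $\tau_j(x)=a$ whenever $x_{P_0}=0$ and $x_{P_j}=t_j(a)$. Then $M_H$ is a strong τ-abstraction of $M_L$.*

*Proof.* The context map is surjective because the blocks are disjoint. For a high-level intervention $K\leftarrow a$, put

$$i_{K,a}=\big(P_0\leftarrow0;\ P_j\leftarrow t_j(a_j)\text{ for } j\in K\big). \tag{5}$$

Then τ maps $\operatorname{Rst}(i_{K,a})$ into $\operatorname{Rst}(K\leftarrow a)$. Every $y$ in the latter set is attained at the state with $x_{P_0}=0$ and $x_{P_j}=t_j(y_j)$ for all $j$. So τ is surjective and $\omega_\tau(i_{K,a})=(K\leftarrow a)$.

Now let $i$ be any canonical intervention, with image $K\leftarrow a$, and let $j\notin K$. Suppose that $i$ assigns some $r\in P_j$. By (3), $\rho_r$ is bounded on $\operatorname{Rst}(i)$. Hence $|g_j(\rho_{P_j})|\le C$ there, for some $C$. Every $y\in\tau(\operatorname{Rst}(i))$ then has $y_j$ in the compact set $h_j(y_{<j},[-C,C])$. This is impossible, since $\operatorname{Rst}(K\leftarrow a)$ allows every $y_j$ with the same $y_{<j}$.

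So $i$ assigns no variable of $P_j$ for $j\notin K$. Put $y=\tau(M_L^i(e))$. Canonicality gives $y_K=a$, and (3) and (4) give $y_j=h_j(y_{<j},g_j(e_{P_j}))$ for $j\notin K$. These equations characterize $M_H^{K\leftarrow a}(\tau_{\mathcal U}(e))$, which proves (1). □

### A.2 Codes

Fix a block $P_j$, and put $k=|P_j|$ and $\nu=|\partial_j|$. When $x_{P_0}=0$, we can write

$$\rho_{P_j}(x)=\Phi\big(\sigma(x_{\partial_j}),x_{P_j}\big),\qquad \Phi:[-1,1]^\nu\times\mathbb R^k\to\mathbb R^k.$$

The map Φ is Lipschitz, and $\|\Phi(s,t)-t\|\le B$. Solving the block's equations in causal order shows that $\Phi(s,\cdot)$ is a bijection whose inverse $\Psi(s,\cdot)$ is jointly Lipschitz. Put $D_t=\Phi([-1,1]^\nu,t)$.

A *code* consists of a closed set $T\subseteq\mathbb R^k$, a continuous surjection $a:T\to\mathbb R$, and a vector $d$ with positive entries, such that

$$\sup_{t\in T}\|t-a(t)d\|<\infty,\qquad D_t\cap D_{t'}=\varnothing\quad\text{for distinct } t,t'\in T.$$

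The code is *injective* if Φ is injective on $[-1,1]^\nu\times T$. Write $\mathbf 1=(1,\dots,1)$.

**Lemma A.2** (Existence of codes).

1. *If $k>2\nu$, a code exists. Its set $T$ can be chosen inside any open set containing $\mathbb Z\mathbf 1$.*
2. *If $M_L$ is a network and $k>\nu$, a code exists. It is injective if the $k\times\nu$ matrix $V$ of weights from $\partial_j$ to $P_j$ has rank $\nu$.*

*Proof.* (1) The symmetric relation $\mathcal C=\{(t,t'):D_t\cap D_{t'}\ne\varnothing\}$ is closed, because the cube is compact. Its section at $t$ is

$$\{\Psi(s',\Phi(s,t)):s,s'\in[-1,1]^\nu\}.$$

This is a Lipschitz image of a cube of dimension $2\nu<k$, so it is null. Hence $\mathcal C$ has empty interior. It follows that every ball contains two closed balls, of positive radius at most half as large, whose product misses $\mathcal C$. They are disjoint, since $\mathcal C$ contains the diagonal. Iterating this choice gives, inside any ball, a copy of $\{0,1\}^{\mathbb N}$ on which the sets $D_t$ are pairwise disjoint.

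Take an integer $L>2B+2$. For each $z\in\mathbb Z$, choose such a Cantor set $T_z$ within distance 1 of $Lz\mathbf 1$ and inside the given open set. Sets $D_t$ belonging to different $z$ are disjoint by the choice of $L$. Use binary expansion to map $T_z$ continuously onto $[Lz,L(z+1)]$. This defines $a$ on $T=\bigcup_zT_z$ and gives a code with $d=\mathbf 1$.

(2) Here $\Phi(s,t)=v(t)-Vs$, where $v=\Phi(0,\cdot)$ is a homeomorphism. The range of $V$ is a proper subspace, so it misses some vector $d$ with positive entries. Put $T=v^{-1}(\mathbb Rd)$, and define $a$ by $v(t)=a(t)d$. Then $\|t-a(t)d\|\le B$. An equality $\Phi(s,t)=\Phi(s',t')$ gives $(a(t)-a(t'))d=V(s-s')$. This forces $t=t'$, and also $s=s'$ if $V$ has rank $\nu$. □

Write $\overline{\mathbb R}=[-\infty,\infty]$.

**Lemma A.3** (Decoding). *Suppose a code is given, and let $b:[-1,1]^\nu\to\mathbb R$ be continuous. Assume that $b=0$ or that the code is injective. Then there is an admissible $g$ with the following properties.*

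1. *For every $u\in\mathbb R$, some $t$ satisfies $g(\Phi(s,t))=u-b(s)$ for all $s$.*
2. *The function $g$ extends continuously to a map $\overline{\mathbb R}^k\to\overline{\mathbb R}$.*

*In addition, $g$ can be required to equal any given continuous function on any given compact set $\Omega\subset\mathbb R^k$.*

*Proof.* For $R>0$, replacing $T$ by $\{t\in T:|a(t)|\ge R\}$ and $a$ by $a-R\operatorname{sgn}a$ gives another code. Taking $R$ large, we may therefore assume that $Z=\bigcup_{t\in T}D_t$ misses Ω.

The map $\Phi:[-1,1]^\nu\times T\to\mathbb R^k$ is proper. So $Z$ is closed, and Φ is a quotient map onto $Z$. By assumption, $a(t)-b(s)$ is constant on its fibers. Thus

$$g_0(\Phi(s,t))=a(t)-b(s)$$

defines a continuous function on $Z$. On Ω, let $g_0$ be the prescribed function.

Let $\mu(e)$ be the point nearest to zero in the interval $[\min_r e_r/d_r,\ \max_r e_r/d_r]$. The function μ is Lipschitz on $\mathbb R^k$ and continuous from $\overline{\mathbb R}^k$ to $\overline{\mathbb R}$. It satisfies

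$$\mu(\lambda d)=\lambda,\qquad |\mu(e)|\le|e_r|/d_r\quad\text{for every } r.$$

Since $\Phi(s,t)$ stays within a bounded distance of $a(t)d$, the difference $g_0-\mu$ is bounded on $Z\cup\Omega$. By Tietze's theorem it has a bounded continuous extension η to $\mathbb R^k$. Multiplying by a cutoff, we may assume that η vanishes at distance at least 1 from $Z\cup\Omega$.

Put $g=\mu+\eta$. Then $g$ extends $g_0$, which gives (1) and the prescribed values. It is bounded on slabs. It is surjective because $g(\lambda d)-\lambda$ is bounded.

For (2), set $g=\mu$ at points with an infinite coordinate. The support of η lies within a bounded distance of the line $\mathbb Rd$. Its only infinite limit points can therefore be $\pm(\infty,\dots,\infty)$. At these two points μ is infinite and η is bounded, so $g$ is continuous. Near every other infinite point, $g=\mu$. □

### A.3 Proof of existence in Theorem 1

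Take consecutive blocks starting at the first variable, of sizes $3^{j-1}$ in part (1) and $2^{j-1}$ in part (2). Then $\partial_j=P_1\cup\dots\cup P_{j-1}$, and $P_0$ contains no parent of a block. We have $k=2\nu+1$ and $k=\nu+1$, respectively. Write $\Phi_j$ for the map of block $j$.

We first obtain injective codes. For almost every network, every matrix $V$ has full column rank, and Lemma A.2(2) applies.

For $C^1$ models, we use Whitney's theorem: injective immersions are open and dense in $C^1([-1,1]^\nu,\mathbb R^k)$ when $k\ge2\nu+1$. Fix $j$ and $z\in\mathbb Z$. The map $\Phi_j(\cdot,z\mathbf 1)$ depends continuously on the model. Any $C^1$ perturbation of it is realized by adding functions of $s$ to the mechanisms of $P_j$, because the DAG is complete. So it is an injective immersion for an open dense set of models.

Generically this holds for all $j$ and $z$. For such a model, the set of $t$ for which $\Phi_j(\cdot,t)$ is an injective immersion is open and contains $\mathbb Z\mathbf 1$. Lemma A.2(1) gives a code inside this set, and that code is injective. None of these conditions involves $M_H$.

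Now let $M_H$ have equations $Y_j=H_j(\sigma(Y_{<j}))+U_j$. We choose the $g_j$ in order and define τ by (4). We maintain the hypothesis that $\tau_j$ depends only on $P_1\cup\dots\cup P_j$ and extends continuously to $\overline{\mathbb R}$-valued inputs and outputs.

Since σ extends to a homeomorphism $\overline{\mathbb R}\to[-1,1]$, the hypothesis for earlier indices makes

$$b_j(s)=H_j\Big(\sigma\big(\tau_{<j}(\sigma^{-1}(s))\big)\Big)$$

continuous on the closed cube. For $j=1$ it is a constant. Let $g_j$ be given by Lemma A.3 with $b=b_j$. Writing $s=\sigma(x_{\partial_j})$, we have

$$\tau_j(x)=b_j(s)+g_j\big(\Phi_j(s,x_{P_j})\big).$$

Each coordinate of $\Phi_j(s,t)$ is $t_r$ minus a bounded continuous function of $(s,\sigma(t))$. Hence $\Phi_j$ extends continuously to $t\in\overline{\mathbb R}^k$, and Lemma A.3(2) proves the induction hypothesis. By Lemma A.3(1), for every $a$ some assignment to $P_j$ forces $\tau_j=a$. Lemma A.1 now gives a strong abstraction with τ continuous.

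For the assertion about laws, choose compact sets $\Omega_j$ with $\Pr(E_{P_j}\notin\Omega_j)\le\varepsilon/m$. On $\Omega_j$, require $g_j$ to equal the increasing transformation of the first coordinate that carries its law to the law of $U_j$. This transformation is continuous because both densities are positive. Outside an event of probability at most $\varepsilon$, the vector $\tau_{\mathcal U}(E)$ then equals a vector with exactly the high-level noise law. □

### A.4 Proof of Theorem 2, parts 1–3

It suffices to find blocks and admissible $g_j$ such that, for every $u$, the function $g_j$ is identically $u$ on some $D_t$. Indeed, given $a$, choose $u$ with $h_j(\cdot,u)\equiv a$ and let $t_j(a)$ be the corresponding $t$. Lemma A.1 then applies.

For part 1, take a 2-packing and use Lemmas A.2(1) and A.3 with $b=0$.

For part 2, take a 1-packing and the code of Lemma A.2(2). Choose a linear functional ℓ with $\ell V=0$ and $\ell(d)=1$. Choose a smooth compactly supported χ that equals 1 on $V[-1,1]^\nu$. Put

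$$g(e)=\ell(e)\,\chi\big(e-\ell(e)d\big).$$

This function is smooth and equals $a(t)$ on $D_t$ for $t\in T$. Wherever it is nonzero, $e-\ell(e)d$ lies in a fixed bounded set. There, a bound on any one coordinate $e_r$ bounds $\ell(e)$. So $g$ is admissible.

For part 3, take nonadjacent singletons as blocks. Then $\nu=0$ and Φ is a translation, so $g(e)=e$ works. In parts 2 and 3, the smoothness claims follow from (4). □

### A.5 Two complements

**Making a model overridable.** For each $j$, choose nondegenerate closed intervals $I_z\subset(z,z+1)$, $z\in\mathbb Z$, whose union has $U_j$-probability at most $\varepsilon/m$. Choose them to avoid finitely many noise values at which dependence on each parent is witnessed. Let $w:\mathbb R\to[0,1]$ be smooth, vanish outside the intervals, and equal 1 on their middle thirds. Let β be smooth and map the middle third of $I_z$ onto $[z,z+1]$. Then

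$$h_j^+(y,u)=(1-w(u))\,h_j(y,u)+w(u)\beta(u)$$

is overridable, has the same parents, and agrees with $h_j$ outside the intervals.

**Linear low-level models.** Consider a linear SCM on the complete DAG with at least $2^m-1$ variables, and any high-level model $Y_j=H_j(Y_{<j})+U_j$ on $\mathbb R^m$. Use blocks of sizes $2^{j-1}$. Then $\rho_{P_j}(x)=v(x_{P_j})-Vx_{\partial_j}$, with $v$ an affine bijection. For almost all weights, $V$ has rank $\nu=k-1$. Given $d$ outside its range, every $e$ is uniquely of the form $ad-Vs$. Put $g_j(e)=a-H_j(\tau_{<j}(s))$. Then $v(x_{P_j})=ad$ forces $\tau_j=a$. The first and last paragraphs of the proof of Lemma A.1 apply to the interventions (5) and the empty intervention. Thus the linear model covers $M_H$.

## B PROOF OF THE LOWER BOUNDS

We prove parts 4–6 of Theorem 2. With Proposition 3.3, parts 4 and 5 give the negative assertions of Theorem 1. All low-level models in this appendix are $C^1$.

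### B.1 Extracting disjoint sets

Suppose that $M_L$ covers $M_m^0$ through τ. By (1) for the empty intervention, $u_j(e):=\tau_j(M_L(e))$ is the $j$th component of $\tau_{\mathcal U}(e)$. Let $N_j$ be the set of coordinates on which $u_j$ depends. Since $\tau_j=u_j\circ\rho$,

$$\tau_j(x)\text{ is determined by }\rho_{N_j}(x). \tag{6}$$

For each $j$, let $S_j$ be the support of some allowed intervention $i$ whose image targets exactly $Y_j$. We specify the choice later. For $l\ne j$, consistency gives $u_l(e)=\tau_l(M_L^i(e))$, and the right side does not depend on $e_{S_j}$. Hence $S_j\cap N_l=\varnothing$. Put

$$Q_j=S_j\cap N_j,\qquad W_j=N_j\setminus S_j,\qquad A_j=[n]\setminus(S_j\cup N_j).$$

For $l\ne j$, the set $Q_l$ misses $S_j$ because it lies in $N_l$. It misses $N_j$ because it lies in $S_l$. Thus

$$Q_l\subseteq A_j\qquad(l\ne j). \tag{7}$$

In particular, the sets $Q_j$ are pairwise disjoint.

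**Lemma B.1** (Free parents). *If $m>\kappa_c(\Gamma)$, then for some $j$ there is a map $\pi:Q_j\to A_j$ that is at most $c$-to-one and satisfies $\pi(q)\in\operatorname{pa}(q)$ for all $q$.*

*Proof.* Suppose no $j$ admits such a map. Apply Hall's theorem with $c$ copies of each vertex of $A_j$. For every $j$ it gives a nonempty $P_j\subseteq Q_j$ with $|P_j|>c\,|\operatorname{pa}(P_j)\cap A_j|$. By (7), $\partial_j\subseteq\operatorname{pa}(P_j)\cap A_j$. So these sets form a $c$-packing of size $m$, a contradiction. □

### B.2 Crossings

Consider any partition $[n]=S\sqcup W\sqcup A$ and any $Q\subseteq S$. For $t\in\mathbb R^S$, $z\in(-1,1)^A$ and $w\in\mathbb R^W$, exactly one state $x$ has

$$x_S=t,\qquad \sigma(x_A)=z,\qquad \rho_W(x)=w.$$

It is found by solving the equations of $W$ in causal order. At this state,

$$\rho_Q(x)=t_Q-\Theta(\sigma(t),z,w), \tag{8}$$

where Θ lists the values of the mechanisms $F_q$ for $q\in Q$. The same recursion defines $\Theta(\xi,z,w)$ for every ξ in the closed cube $[-1,1]^S$.

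Say that $(S,W,A,Q)$ *crosses* if for every $\xi\in[-1,1]^S$ there are $z,z',w$ such that

$$\Theta(\xi,z,w)=\Theta(\xi,z',w),\qquad \operatorname{rank}\big[D_z\Theta(\xi,z,w)\ \ D_z\Theta(\xi,z',w)\big]=|Q|. \tag{9}$$

We allow $z=z'$. The condition holds trivially if $Q=\varnothing$. Call the tuple *$c$-matched* if there is an at most $c$-to-one map $\pi:Q\to A$ with $\pi(q)\in\operatorname{pa}(q)$ for all $q$.

**Lemma B.2** (Crossings prevent coverage). *If every $c$-matched tuple crosses and $m>\kappa_c(\Gamma)$, then $M_L$ does not cover $M_m^0$.*

*Proof.* Suppose it does. There are finitely many supports. We may therefore choose each $S_j$ so that uncountably many interventions $Y_j\leftarrow a$ are implemented by allowed interventions $S_j\leftarrow t(a)$. Take $j$ from Lemma B.1 and drop this index. The points $t(a)$ are distinct, so they have an accumulation point $t^*\in\mathbb R^S$.

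Apply (9) with $\xi=\sigma(t^*)$, and keep the resulting $w$ fixed. The equation

$$t_Q-\Theta(\sigma(t),z,w)=t'_Q-\Theta(\sigma(t'),z',w)$$

has a solution $(z,z')$ at $t=t'=t^*$, where its derivative in $(z,z')$ is surjective. By the implicit function theorem, it has a solution for all $t,t'$ near $t^*$.

Take $t=t(a)$ and $t'=t(a')$ near $t^*$ with $a\ne a'$. By (8), there are states $x\in\operatorname{Rst}(S\leftarrow t)$ and $x'\in\operatorname{Rst}(S\leftarrow t')$ whose residuals agree on $Q\cup W=N_j$. Then (6) gives $a=\tau_j(x)=\tau_j(x')=a'$, a contradiction. □

### B.3 Networks: part 5

Fix a 1-matched tuple, and let $V_{QA}$ be the matrix of weights from $A$ to $Q$. The matching shows that some $|Q|\times|Q|$ minor is a nonzero polynomial in the weights. So $V_{QA}$ has rank $|Q|$ for almost every network. As there are finitely many tuples, this holds for all of them at once.

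Fix ξ, take $z=z'=0$, and let all coordinates of $w$ tend to $+\infty$. For $r\in W$, we have $x_r\to+\infty$, while $D_zx_r$ stays bounded. Hence $D_z\sigma(x_r)\to0$, and so $D_z\Theta\to V_{QA}$. Thus (9) holds for large $w$, and Lemma B.2 applies with $c=1$. □

### B.4 Nonlinear models: part 4

Choose distinct $\theta_1,\dots,\theta_n\in(-1,1)$. Define $M_\Gamma^*$ by

$$F_r^*(s)=\sum_{p\in\operatorname{pa}(r)}\gamma_r(s_p),\qquad \gamma_r(\lambda)=(\lambda-\theta_r)\prod_{q\ne r}(\lambda-\theta_q)^2.$$

These polynomials satisfy

$$\gamma_r(\theta_q)=0\ \text{ for all } q,r,\qquad \gamma_r'(\theta_q)\ne0\iff q=r. \tag{10}$$

Fix any tuple, any ξ, and $w=0$. Suppose all coordinates of $z$ lie in $\{\theta_1,\dots,\theta_n\}$. Equation (10) has two consequences.

* **(F1)** The variables in $A$ contribute zero to every mechanism. So $\Theta(\xi,z,0)$ is the same for all such $z$.
* **(F2)** Suppose $z_p=\theta_q$, where $q\in Q$ and $p\in A\cap\operatorname{pa}(q)$. Then $F_q^*$ is the only mechanism with a nonzero partial derivative in $z_p$. Since $X_q$ is held fixed, this change does not propagate. So $\partial\Theta/\partial z_p$ is a nonzero multiple of the $q$th coordinate vector.

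Now let the tuple be 2-matched. If $\pi^{-1}(p)=\{q,q'\}$, possibly with $q=q'$, put $z_p=\theta_q$ and $z'_p=\theta_{q'}$. For all other $p\in A$, put $z_p=z'_p=\theta_1$. Then (F1) and (F2) give (9) for every ξ.

It remains to pass to a neighborhood of $F^*$. Both Θ and $D_z\Theta$ are jointly continuous in $(\xi,z,F)$ when the mechanisms $F$ carry the $C^1$ norm. By the implicit function theorem with parameters, a solution of (9) persists for all $(\xi,F)$ near any $(\xi_0,F^*)$. The cube $[-1,1]^S$ is compact and there are finitely many tuples. Hence all 2-matched tuples cross for every $F$ in one neighborhood of $F^*$. Lemma B.2 applies with $c=2$. □

### B.5 Smooth mappings: part 6

Suppose that $M_\Gamma^*$ covers $M_m^0$ through a smooth τ. Each $u_j$ is then a smooth function on $\mathbb R^{N_j}$. By Sard's theorem it has a regular value $a_j$. Choose $S_j$ to be the support of an allowed intervention $S_j\leftarrow t$ with image $Y_j\leftarrow a_j$.

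We claim that some $q_j\in Q_j$ has no parent in $A_j$. Suppose otherwise, and drop the index $j$. By (6) and (8),

$$u\big(t_Q-\Theta(\sigma(t),z,w),\,w\big)=a\qquad\text{for all } z,w. \tag{11}$$

For $q\in[n]$, let $z^q$ have all coordinates equal to $\theta_q$. By (F1), the argument of $u$ at $(z^q,0)$ is a single point $e^*$, independent of $q$.

For $q\in Q$, choose a parent $p\in A$ and differentiate (11) in $z_p$ at $(z^q,0)$. By (F2), $\partial u/\partial e_q$ vanishes at $e^*$. This holds for every $q\in Q$. Differentiating (11) in $w$ then shows that the derivatives in the coordinates of $W$ vanish there too. So $e^*$ is a critical point with value $a$, contrary to the choice of $a$. This proves the claim.

By (7), $q_l\in A_j$ for $l\ne j$. Hence the $q_j$ are distinct and none is a parent of another. Therefore $m\le\alpha(\Gamma)$. □

## C PROOF OF THEOREM 3

**An open dense condition.** Fix $p<n$. For $\xi\in[-1,1]^n$, define a vector and a strictly lower triangular matrix, both indexed by the vertices after $p$:

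$$b_q(\xi)=\frac{\partial F_q}{\partial\xi_p}(\xi),\qquad C_{qr}(\xi)=(1-\xi_r^2)\frac{\partial F_q}{\partial\xi_r}(\xi).$$

Put $J_p(\xi)=(I-C(\xi))^{-1}b(\xi)$. By the chain rule, at a state $x$ the derivative of $X_{>p}$ with respect to $e_p$ is $\sigma'(x_p)J_p(\sigma(x))$. Consider the condition

$$\text{for every fixed }\xi_{-p}\in[-1,1]^{n-1},\text{ the vectors } J_p(\xi)\text{ with }\xi_p\in(-1,1)\text{ span }\mathbb R^{n-p}. \tag{12}$$

A basis chosen from these vectors remains a basis under small changes of $\xi_{-p}$ and of the model. By compactness, (12) is an open condition.

For density, choose compactly supported smooth functions $\psi_q$, for $q>p$, whose derivative is 1 at the integer $q$ and 0 at all other integers. For $\delta,\eta\in(0,1)$, add $\delta\eta\,\psi_q(\xi_p/\eta)$ to $F_q$. This perturbation has $C^1$ norm $O(\delta)$, uniformly in η, and it leaves $C$ unchanged. For fixed δ, as $\eta\to0$, the matrix with columns

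$$J_p\big|_{\xi_p=\eta q}-J_p\big|_{\xi_p=0}\qquad(q>p)$$

converges to $\delta\,(I-C|_{\xi_p=0})^{-1}$, uniformly in $\xi_{-p}$. The limit has determinant $\delta^{n-p}$. So (12) holds for small η. The models that satisfy (12) for every $p<n$ therefore form an open dense set.

**Excluding constructive mappings.** Take such a model, and suppose that $M_m^0$ is a τ-abstraction of it on $\mathcal J_\tau^{\rm rel}$, with τ constructive and $m\ge2$. The sets $R_1,R_2$ are nonempty and disjoint. After exchanging their names if needed, some $p\in R_1$ precedes some element of $R_2$.

Every assignment to $R_1$ belongs to $\mathcal J_\tau^{\rm rel}$ and targets only $Y_1$. As in Appendix B.1, $\tau_2(M_L(e))$ therefore does not depend on $e_p$. Also, $\tau_2$ does not depend on $x_p$. Fix $x_{<p}$, and write $\varphi(y)=\tau_2(x_{<p},x_p,y)$ for $y\in\mathbb R^{n-p}$.

Start at the state $(x_{<p},\lambda,y)$ and increase $e_p$ by $h$, keeping the other noises fixed. Let $G_{\lambda,h}(y)$ be the last $n-p$ coordinates of the new state. This map is $C^1$ in $(h,y)$ and satisfies

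$$\varphi\circ G_{\lambda,h}=\varphi,\qquad G_{\lambda,0}(y)=y,\qquad \frac{\partial G_{\lambda,h}(y)}{\partial h}\Big|_{h=0}=\sigma'(\lambda)\,J_p\big(\sigma(x_{<p},\lambda,y)\big).$$

Given $y$, use (12) to choose $\lambda_1,\dots,\lambda_{n-p}$ for which these derivatives form a basis. The map

$$(h_1,\dots,h_{n-p})\longmapsto G_{\lambda_1,h_1}\circ\dots\circ G_{\lambda_{n-p},h_{n-p}}(y)$$

has an invertible derivative at zero. Its image contains a neighborhood of $y$, and φ is constant on that image. So φ is locally constant, hence constant. Since $x_{<p}$ was arbitrary, $R_2$ has no element after $p$. This is a contradiction. □

## D PROOF OF THEOREM 4

Write $Y^k(e)=M_H^k(\tau_{\mathcal U}(e))$ and $Y=Y^\varnothing=\tau\circ M_L$. We use four elementary facts.

* **(G1)** If $k$ is the image of an intervention in $\mathcal J_\tau^{\rm rel}$ that assigns $X_r$, then $Y^k$ does not depend on $e_r$. This follows from (1).
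* **(G2)** Adding an intervention on $Y_l$ does not change $Y_j$ for $j<l$.
* **(G3)** Adding an intervention that sets a variable to the value it already takes changes nothing.
* **(G4)** In a given context, additional assignments to low-level variables can be reproduced by changing only the noises of those variables. This follows from full noise, by choosing the new noise values in causal order.

**Step 1: interventions with support $R_j$.** Let $T_j$ be the set of $t$ for which $R_j\leftarrow t$ is canonical and targets exactly $Y_j$. These interventions lie in $\mathcal J_\tau^{\rm rel}$. Let $\mathcal A_j$ be the set of values that they assign to $Y_j$. In case (b), $\mathcal A_j$ is the whole range of $Y_j$.

In case (a), let $T\subseteq\mathbb R^S$ be the non-null set given by tolerance. The analytic function $\tau_j(t,x')-\tau_j(t,0)$ vanishes on $T\times\mathbb R^{[n]\setminus S}$. A nonzero analytic function on $\mathbb R^n$ has a null zero set, so this function vanishes identically. Hence $R_j\subseteq S$. By the deletion rule, $T\subseteq T_j\times\mathbb R^{S\setminus R_j}$. So $T_j$ is not null.

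**Step 2: shared noises do not affect $Y$.** Let $r\in R_j\cap R_l$ with $j<l$, and let $e,e'$ differ only in coordinate $r$. Choose $b\in\mathcal A_l$. By (G2) and (G1),

$$Y_j(e)=Y_j^{l\leftarrow b}(e)=Y_j^{l\leftarrow b}(e')=Y_j(e').$$

Call this value $a$. If $a\in\mathcal A_j$, then (G3) and (G1) give

$$Y(e)=Y^{j\leftarrow a}(e)=Y^{j\leftarrow a}(e')=Y(e').$$

In case (b), this shows that $Y$ does not depend on $e_r$. In case (a), it shows that $\partial Y/\partial e_r$ vanishes whenever $M_L(e)_{R_j}\in T_j$. This set of contexts is not null, because $e\mapsto M_L(e)$ is a diffeomorphism. Since $Y$ is analytic, the derivative vanishes everywhere. In both cases, $Y$ does not depend on $e_O$.

**Step 3: fixing the shared variables.** Fix $o$. By (G4) and Step 2,

$$\tau(M_L^{O\leftarrow o}(e))=Y(e)\qquad\text{for all } e.$$

Full noise makes $e\mapsto M_L(e)$ surjective, so $Y$ is surjective. Hence $\tau^o$ is surjective, which says that $\omega_\tau(O\leftarrow o)=\varnothing$. Its components depend only on the disjoint sets $R_j\setminus O$, so it is constructive.

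Given $K\leftarrow a$, choose a state $x$ with $x_O=o$ and $\tau_K(x)=a$. Assigning $O\cup R_K$ as in $x$ fixes the components in $K$. By disjointness and surjectivity, it leaves the other components jointly unrestricted. So this intervention has image $K\leftarrow a$. By the deletion rule, every $K\leftarrow a$ is thus the image of an intervention in $\mathcal J_\tau^{\rm rel}$ with support exactly $R_K$. The same argument, with the deletion rule for $\tau^o$, gives $\omega_{\tau^o}(\mathcal J_{\tau^o}^{\rm rel})=\mathcal I_H^*$.

**Step 4: inertness.** Let $r\in R_j\cap R_l$ with $j<l$, and let $k\in\mathcal I_H^*$. If $k$ targets $Y_j$ or $Y_l$, then Step 3 and (G1) show that $Y^k$ does not depend on $e_r$.

Otherwise, let $e,e'$ differ only in coordinate $r$. Adding any intervention on $Y_l$ to $k$ and using (G2) gives $Y_j^k(e)=Y_j^k(e')=:a$. Adding $Y_j\leftarrow a$ to $k$ and using (G3) then gives $Y^k(e)=Y^k(e')$. So $X_r$ is inert.

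**Step 5: consistency for the submodel.** Keep the context map $\tau_{\mathcal U}$. An intervention $i'$ on $[n]\setminus O$ is canonical for $\tau^o$ exactly when $i'\cup(O\leftarrow o)$ is canonical for τ, and the images agree. If the original abstraction is strong, this already shows that the new one is strong.

In general, let $i'\in\mathcal J_{\tau^o}^{\rm rel}$ have image $k=(K\leftarrow a)$. Its support lies in $R_K\setminus O$. Delete from $i'\cup(O\leftarrow o)$ the assignments to $O\setminus R_K$. This gives an intervention $i\in\mathcal J_\tau^{\rm rel}$ with image $k$. By (G4), for every $e$ there is a context $e'$, differing from $e$ only on $O$, such that $M_L^{i'\cup(O\leftarrow o)}(e)=M_L^i(e')$. Therefore

$$\tau\big(M_L^{i'\cup(O\leftarrow o)}(e)\big)=Y^k(e')=Y^k(e),$$

where the last equality is Step 4. This is (1) for the submodel. □
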